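\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\blf}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Oad}{\mathcal{O}_{ad}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title[Maximizing Vortices without the Cone Property]{Maximizing Vortices in Planar Stokes Flow without the Cone Property: Existence and Partial Regularity of Optimal Obstacles}
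\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of Simon and Notsu of shaping an obstacle of given area in a two-dimensional Stokes channel flow so as to maximize the curl and the {\it det-grad} measure of the velocity, under a perimeter penalty. The uniform cone property assumed in their existence theorem is removed. The obstacle is only required to be enclosed by a bounded number of closed rectifiable curves, not necessarily simple, that lie in a fixed compact convex subset of the channel. For every positive perimeter weight a minimizer exists, and the minimum equals the infimum over smooth obstacles. Every minimizer consists locally of one $C^{1,\beta}$ arc or of two tangent $C^{1,\beta}$ arcs, outside a compact set of box-counting dimension zero. This set is finite when only the curl is rewarded. For a single curve and a large perimeter weight, every minimizer is a $C^{1,\beta}$ Jordan curve. If moreover the external force is bounded, this curve is of class $C^{1,1}$, and the first order necessary condition holds pointwise on its unconstrained part.
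\end{abstract}

\maketitle

\section*{Introduction}

Vortices are often something to be suppressed, but in mixing and in physical reservoir computing they are a resource. It is then natural to ask which body, placed in a given stream, produces the most rotation.

Simon, J.S. and Notsu, H. \cite{SN} posed this question as a shape optimization problem. An obstacle $K$ with boundary $\Gamma_{\rm f}$ is submerged in a planar channel $D$, the velocity $\bu$ solves the Stokes equations in $\Omega=D\setminus K$, and one looks for
\begin{equation}\label{problem}
\min\Big\{\alpha\int_{\Gamma_{\rm f}}\du s+\int_\Omega F(\nabla\bu)\du x;\ |\Omega|=m\Big\},
\end{equation}
where $\alpha>0$ and, for some $\gamma_1,\gamma_2\ge0$,
\begin{equation}\label{vortex}
F(\nabla\bu)=-\frac{\gamma_1}{2}|\nabla\times\bu|^2-\gamma_2h(\det\nabla\bu),\qquad h(t)=\frac{\max\{t,0\}^3}{1+t^2}.
\end{equation}
They obtain a minimizer among domains that have the cone property with fixed parameters \cite[Theorem 2.4]{SN}, and they compute the shape derivative at domains of class $C^{1,1}$ \cite[Theorem 3.6]{SN}. Navier--Stokes counterparts are studied in \cite{SN2,S}. In this framework the Lipschitz regularity of the optimal shape is imposed in advance, and nothing guarantees that the minimizer is regular enough, or free enough to move, for the necessary condition to apply.

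Existence without a cone property is available in the plane through the theorem of \v{S}ver\'ak, V. \cite{Sv}. It was recently applied to obstacles in viscous flows in \cite{FGW}, where the regularity of the optimizers is left open. Perimeters that count thin parts twice are used in \cite{HZ} for an eigenvalue, and in \cite{BCGN} for the drag under Navier's condition. The regularity results closest to ours concern energies and eigenvalues. We refer to \cite{DLPV} for perimeter penalization with the Laplacian, and to \cite{DHN} for the velocity around a body of least drag. For connected sets with a length penalty, a complete description is known for the compliance of a membrane \cite{CLLS}, and regularity almost everywhere for the $p$-Laplacian \cite{BL} and for the bilaplacian \cite{LP}. The functional \eqref{vortex}, however, is not the energy of the state, and we know of no regularity result for its minimizers.

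In this paper we replace the cone property by two weaker requirements: $\Gamma_{\rm f}$ is made of at most $M$ closed rectifiable curves, which may touch and cross, and these lie in a compact convex set $\cB\subset D$. Length is counted with multiplicity. We allow any integrand satisfying \eqref{growth} below, in particular \eqref{vortex}, and prove the following.
\begin{itemize}
\item For every $\alpha>0$ there is a minimizer, and the minimum is the infimum over smooth obstacles of this class (Theorem \ref{th:exist}).
\item For every $\alpha>0$, each minimizer is locally one $C^{1,\beta}$ arc or two tangent ones, outside a compact set of box-counting dimension zero. For \eqref{vortex} with $\gamma_2=0$, this set is finite (Theorem \ref{th:main}).
\item If $M=1$ and $\alpha$ is large, each minimizer is a $C^{1,\beta}$ Jordan curve (Theorem \ref{th:main}). If also the force is bounded and $F\in C^2$, the curve is of class $C^{1,1}$ and satisfies the necessary condition in the interior of $\cB$ (Theorem \ref{th:nec}).
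\end{itemize}

The main difficulty is that the two terms of \eqref{problem} have the same size. Cutting a corner inside a disc of radius $r$ saves a length of order $r$, while near the tip of a thin plate the energy in that disc is also of order $r$. Moreover, since $F$ is not the energy, the disturbance contributes to the objective at every scale between $r$ and $1$. We show that the total effect is at most $Cr\log(1/r)e^{-\delta N}$, where $N$ counts the scales at which the obstacle does not look like the end of a segment. Singular points therefore have very few such scales, and this keeps them apart from each other.

The paper is arranged as follows. Section \ref{sec1} defines the state for an arbitrary compact obstacle. Section \ref{sec2} deals with existence, along the lines of \cite{Sv}. Section \ref{sec3} contains the sensitivity estimate just described, and Section \ref{sec4} derives from it the regularity and the necessary condition. The last section lists the questions that remain.

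\section{Preliminaries}\label{sec1}

\subsection{Governing equations and function spaces}

The following assumptions hold throughout. The channel $D\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain. The inlet and the walls form a nonempty relatively open set $\Gamma_0\subset\partial D$, and $\Gamma_{\rm out}=\partial D\setminus\overline{\Gamma}_0$. The set $\cB\subset D$ is compact and convex, and the area $A:=|D|-m$ of the obstacle satisfies $0<A<|\cB|$. The data are $\nu>0$, $\blf\in L^2(D)^2$ and a divergence-free $\bg\in H^1(D)^2$. The integrand $F:\mathbb R^{2\times2}\to\mathbb R$ satisfies
\begin{equation}\label{growth}
F(0)=0,\qquad |F(\xi)-F(\xi')|\le L(1+|\xi|+|\xi'|)|\xi-\xi'|.
\end{equation}
Since $h$ is Lipschitz and of class $C^2$, the integrand \eqref{vortex} satisfies \eqref{growth} and is of class $C^2$. By the {\it curl case} we mean \eqref{vortex} with $\gamma_2=0$.

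We write $\|\cdot\|_O$ for the $L^2(O)$-norm, $(\cdot,\cdot)$ for the inner product of $L^2(D)$, $(\nabla\bphi)_{ij}=\partial_j\varphi_i$, and $a(\bu,\bphi)=(\nabla\bu,\nabla\bphi)$. Every divergence-free $\bphi\in H^1(D)^2$ has a stream function $\psi\in H^2(D)\subset C(\overline D)$, that is, $\bphi=\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$. Cutting off the stream function of $\bg$ away from $\partial D$, we may assume that $\bg=0$ on an open set $D_0$ with $\cB\subset D_0\Subset D$.

For a compact obstacle $K\subset D_0$, the flow is governed by
\begin{equation}\label{stokes}
\left\{\begin{aligned}
-\nu\Delta\bu+\nabla p=\blf,\quad\dive\bu&=0&&\text{in }D\setminus K,\\
\bu&=\bg&&\text{on }\Gamma_0,\\
\bu&=0&&\text{on }K,\\
-p\bn+\nu\partial_{\bn}\bu&=0&&\text{on }\Gamma_{\rm out}.
\end{aligned}\right.
\end{equation}
Let $V=\{\bphi\in H^1(D)^2;\ \dive\bphi=0,\ \bphi=0\text{ on }\Gamma_0\}$, and let $V(K)$ be the closure of the set of elements of $V$ that vanish near $K$. The weak solution of \eqref{stokes} is the field $\bu_K\in\bg+V(K)$ with
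\begin{equation}\label{weak}
\nu a(\bu_K,\bphi)=(\blf,\bphi)\qquad\text{for all }\bphi\in V(K).
\end{equation}
By the Lax--Milgram lemma it exists, is unique, and is bounded in $H^1(D)^2$ independently of $K$. Hence
\[
J(K):=\int_DF(\nabla\bu_K)\du x=\int_{D\setminus K}F(\nabla\bu_K)\du x
\]
is bounded independently of $K$.

\subsection{Stream functions near an obstacle}

A function $z\in H^1(\mathbb S^1)$ with a zero satisfies Wirtinger's inequality $\int z^2\le4\int z_\theta^2$. Suppose that $\psi$ is of class $H^2$ in an annulus centered at $x$, and that it vanishes near a set which meets every circle $\partial B_\rho(x)$ of that annulus. Then, for almost every such $\rho$,
\begin{equation}\label{circle}
\int_{\partial B_\rho(x)}\psi^2\le4\rho^2\int_{\partial B_\rho(x)}|\nabla\psi|^2,\qquad
\int_{\partial B_\rho(x)}|\nabla\psi|^2\le4\rho^2\int_{\partial B_\rho(x)}|\nabla^2\psi|^2.
\end{equation}
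These inequalities persist under strong limits in $H^2$.

\begin{definition}
A compact set $K$ {\it crosses} an open disc $U\Subset D$ if $K\cap U$ is nonempty and lies in a single component of $K$, and this component is not contained in $U$.
\end{definition}

If $K$ crosses $U$, we always normalize the stream function $\psi$ of a field in $V(K)$ or in $\bg+V(K)$ so that it vanishes on $K\cap U$. This is possible because the stream function of a field that vanishes near $K$ is constant near each component of $K$. For the same reason, $\psi$ is an $H^2$-limit of functions that vanish near $K\cap U$. In particular,
\begin{equation}\label{cut}
\nabla^\perp(\chi\psi)\in V(K)\qquad\text{for all }\chi\in C_c^\infty(U).
\end{equation}

\section{Existence of optimal shapes}\label{sec2}

\subsection{Contours and the set of admissible shapes}

Fix an integer $M\ge1$.

\begin{definition}
A {\it contour} is a family $\sigma=(\sigma_1,\dots,\sigma_l)$ of $l\le M$ closed Lipschitz curves in $\cB$, constant curves being allowed. We denote by $\Gamma(\sigma)$ the union of their images and by $P(\sigma)$ the sum of their lengths. Let $E(\sigma)$ be the open set of points outside $\Gamma(\sigma)$ at which the sum of the winding numbers is odd. The {\it obstacle} of $\sigma$ is the compact set $K(\sigma)=\Gamma(\sigma)\cup E(\sigma)\subset\cB$. A contour is {\it smooth} if it consists of disjoint smooth Jordan curves.
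\end{definition}

Problem \eqref{problem} becomes the minimization of
\[
\cJ(\sigma):=\alpha P(\sigma)+J(K(\sigma))\quad\text{over}\quad\Oad:=\{\sigma\text{ a contour};\ |E(\sigma)|=A\}.
\]
The set $\Oad$ contains the boundary of a homothetic copy of $\cB$.

We write $\sigma^n\to\sigma$ if the number of curves is fixed and the curves, parametrized on $\mathbb R/\mathbb Z$, converge uniformly. On each compact set disjoint from $\Gamma(\sigma)$, the winding numbers of $\sigma^n$ then eventually equal those of $\sigma$. Hence $\chi_{E(\sigma^n)}\to\chi_{E(\sigma)}$ in $L^1$, and every neighborhood of $K(\sigma)$ eventually contains $K(\sigma^n)$. The length $P$ is lower semicontinuous. By the Arzel\`a--Ascoli theorem, contours of bounded length, parametrized with constant speed, have a convergent subsequence.

The next result is a version of \v{S}ver\'ak's theorem \cite{Sv}. We prove it in the form we need, since $J$ requires strong convergence of the states.

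\begin{proposition}\label{pr:cont}
If $\sigma^n\to\sigma$, then $\bu_{K(\sigma^n)}\to\bu_{K(\sigma)}$ in $H^1(D)^2$, and consequently $J(K(\sigma^n))\to J(K(\sigma))$.
\end{proposition}

\begin{proof}
Write $K_n=K(\sigma^n)$, and $K,\Gamma,E$ for the sets of $\sigma$. Along a subsequence, $\tilde\bu_n:=\bu_{K_n}-\bg\rightharpoonup\tilde\bu$ in $V$. The stream functions with zero mean satisfy $\psi_n\to\psi$ weakly in $H^2(D)$, strongly in $H^1(D)$, and uniformly. As $\psi_n$ is constant on each curve of $\sigma^n$, the limit $\psi$ equals a constant $c_S$ on each component $S$ of $\Gamma$. Also, $\nabla\psi=0$ on $E$.

{\it The limit belongs to $V(K)$.} Let $\sigma_i$ be nonconstant and $\rho$ small. Cover the $2\rho$-neighborhood of $\sigma_i^n$ by discs of radius $3\rho$ centered on this curve, with bounded overlap. Apply \eqref{circle} in each disc to $\psi_n$ minus its value on the curve, and let $n\to\infty$. For each component $S$ that is not a point, with $\rho$-neighborhood $S_\rho$, we get
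\[
\rho^{-4}\|\psi-c_S\|_{S_\rho}^2+\rho^{-2}\|\nabla\psi\|_{S_\rho}^2\le C.
\]
Take $\chi_{S,\rho}\in C_c^\infty(S_\rho)$ equal to $1$ near $S$, with $|\nabla^i\chi_{S,\rho}|\le C\rho^{-i}$. Summing over these components, the functions $\psi^\rho=\psi-\sum_S\chi_{S,\rho}(\psi-c_S)$ are bounded in $H^2(D)$ and converge weakly to $\psi$ as $\rho\to0$. For small $\rho$, the point of $\Gamma$ nearest to any $y\in E\cap S_\rho$ lies in $S$, so that $\psi(y)=c_S$. Thus $\nabla^\perp\psi^\rho$ vanishes near every point of $K$, except possibly finitely many isolated points of $K$.

An isolated point $y$ does not affect $V(K)$. Indeed, we may first approximate a stream function by one, $\zeta$, which is smooth near $y$. If $\chi\in C_c^\infty(\mathbb R^2)$ equals $1$ near $0$, then $\chi((\cdot-y)/\rho)(\zeta-\zeta(y))$ is bounded in $H^2$ and tends weakly to $0$, and subtracting it makes $\zeta$ constant near $y$. Since $V(K)$ is weakly closed, we conclude that $\tilde\bu\in V(K)$.

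{\it Passing to the limit.} A field that vanishes near $K$ vanishes near $K_n$ for large $n$. Hence $\bg+\tilde\bu$ satisfies \eqref{weak} and equals $\bu_K$. Finally,
\[
\nu a(\tilde\bu_n,\tilde\bu_n)=(\blf,\tilde\bu_n)-\nu a(\bg,\tilde\bu_n)\to\nu a(\tilde\bu,\tilde\bu),
\]
so the convergence is strong. By uniqueness it holds for the whole sequence.
\end{proof}

\begin{remark}
If $\sigma$ consists of disjoint Lipschitz Jordan curves, the same cut-off argument, with the usual Poincar\'e inequality, gives $V(K)=\{\bphi\in V;\ \bphi=0\text{ a.e. on }K\}$. The state and the objective are then those of \cite{SN}. A uniform cone property bounds the number of boundary curves and keeps them at a fixed distance from $\partial D$. For a convex channel, the admissible class of \cite{SN} is therefore contained in $\Oad$, for suitable $M$ and $\cB=\{x\in D;\ \dist(x,\partial D)\ge\varepsilon\}$.
\end{remark}

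\subsection{Identity perturbations and the volume constraint}

Let $\bX\in C_c^\infty(D_0)^2$ and $T_t=I+t\bX$, with $|t|$ small. We transport $\bphi=\nabla^\perp\psi$ by
\begin{equation}\label{piola}
\Pi_t\bphi=\nabla^\perp(\psi\circ T_t^{-1}),\quad\text{that is,}\quad(\Pi_t\bphi)\circ T_t=\frac{(\nabla T_t)\bphi}{\det\nabla T_t}.
\end{equation}
Then $\Pi_t\bg=\bg$ and $\Pi_tV(K)=V(T_tK)$. Put
\[
a_t(\bv,\bphi)=a(\Pi_t\bv,\Pi_t\bphi),\quad l_t(\bphi)=(\blf,\Pi_t\bphi),\quad j_t(\bphi)=\int_DF(\nabla\Pi_t\bphi)\du x.
\]
The field $\bu^t=\Pi_t^{-1}\bu_{T_tK}\in\bg+V(K)$ solves $\nu a_t(\bu^t,\cdot)=l_t$ on $V(K)$. By \eqref{piola} and a change of variables, $a_t-a_0$ and $l_t-l_0$ have norm $O(t)$ as forms on $H^1$, and $|j_t(\bphi)-j_0(\bphi)|\le C|t|(1+\|\bphi\|_{H^1}^2)$. Testing with $\bu^t-\bu_K$ and using \eqref{growth}, we find
\begin{equation}\label{lip}
\|\bu^t-\bu_K\|_{H^1}+|J(T_tK)-J(K)|\le C|t|,
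\end{equation}
where $C$ depends on $\bX$ but not on $K$. This allows the classical volume adjustment.

\begin{lemma}\label{le:vol}
For every $\ell>0$ there are $\varepsilon,\Lambda>0$, independent of $\alpha$, with the following property. If $\sigma$ is a contour with $P(\sigma)\le\ell$ and $\big||E(\sigma)|-A\big|\le\varepsilon$, then there is a smooth diffeomorphism $T$ of the plane such that $T\sigma\in\Oad$ and
\[
\cJ(T\sigma)\le\cJ(\sigma)+(1+\alpha)\Lambda\big||E(\sigma)|-A\big|.
\]
\end{lemma}

\begin{proof}
The functions $\chi_{E(\sigma)}$ with $P(\sigma)\le\ell$ and $A/2\le|E(\sigma)|\le(A+|\cB|)/2$ form a compact subset of $L^1$, and none of them is constant in $\operatorname{int}\cB$. Hence there are finitely many fields in $C_c^\infty(\operatorname{int}\cB)^2$ such that, for each such $E=E(\sigma)$, one of them satisfies $\int_E\dive\bX>1$. For this field,
\[
|E(T_t\sigma)|=|T_tE|=|E|+t\int_E\dive\bX+t^2\int_E\det\nabla\bX .
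\]
If $\varepsilon$ is small, this equals $A$ for some $t$ with $|t|\le2\big||E|-A\big|$. We conclude by \eqref{lip} and $|P(T_t\sigma)-P(\sigma)|\le C\ell|t|$.
\end{proof}

\subsection{Well-posedness of the optimization problem}

\begin{theorem}\label{th:exist}
Under the assumptions of Section \ref{sec1}, for every $\alpha>0$ and $M\ge1$ there is $\sigma^*\in\Oad$ such that
\[
\cJ(\sigma^*)=\min_{\sigma\in\Oad}\cJ(\sigma)=\inf\{\cJ(\sigma);\ \sigma\in\Oad\text{ is smooth}\}.
\]
\end{theorem}

\begin{proof}
Since $J$ is bounded, a minimizing sequence has bounded length. By Proposition \ref{pr:cont}, the limit $\sigma^*$ of a convergent subsequence is a minimizer.

By Lemma \ref{le:vol}, it remains to find smooth contours for which $P$, $J$ and $|E|$ are arbitrarily close to their values at $\sigma^*$. Contract $\sigma^*$ slightly towards an interior point of $\cB$, inscribe fine polygons, and move the vertices into general position. This gives a polygonal contour whose only multiple points are finitely many transversal double points. By Proposition \ref{pr:cont}, the three quantities change as little as we wish.

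Now treat the double points one by one. Where a curve crosses itself, reverse one of the two loops based at that point. Where two curves cross, concatenate them there. These operations preserve $\Gamma$, $E$ and $P$, do not increase the number of curves, and do not change how the edges are paired at the other double points. At the end, each double point is a meeting of two corners that do not cross. Rounding off all corners produces smooth contours that converge uniformly and in length, and Proposition \ref{pr:cont} applies again.
\end{proof}

\section{Shape Sensitivity Analysis}\label{sec3}

We now estimate the change of $J$ under an arbitrary modification of the obstacle in a small disc. Fix $R\le1$ with $0<R<\dist(\cB,\partial D)$, and put
\[
r_j=Re^{-j},\qquad U_j=B_{r_j}(x),\qquad j\ge0.
\]
In this section $K\subset\cB$ is compact, $x\in K$, and $K$ crosses $U_0$. Thus $K$ meets every circle about $x$ of radius less than $R$, and \eqref{circle} is available.

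\begin{definition}
Let $0<\eta<\pi$. An integer $j\ge1$ is an {\it $\eta$-wide scale at $x$} if the annulus $\{r_{j+1}<|y-x|<r_{j-1}\}$ contains $y,y'\in K$ such that the angle between $y-x$ and $y'-x$, taken in $[0,\pi]$, exceeds $\eta$. The number of $\eta$-wide scales $j\le n$ is denoted by $N_\eta(x,n)$.
\end{definition}

For fixed $K$, the function $N_\eta(\cdot,n)$ is lower semicontinuous.

\subsection{Decay of the energy}

The critical H\"older exponent $1/2$ for the gradient of a clamped biharmonic function in a rough plane domain goes back to Kondrat'ev, Kop\'a\v{c}ek, Lekveishvili and Oleinik \cite{KKLO,KO}. We need a version with a gain at every wide scale. We derive it from a weighted identity in logarithmic coordinates, a method due to Maz'ya (see \cite{MM}).

Take $x=0$ and $y=e^t(\cos\theta,\sin\theta)$, and put $t_j=\log r_j$. For $\psi\in H^2(U_0)$ vanishing near $K\cap U_0$, let $z(t,\theta)=e^{-3t/2}\psi(y)$. With $|\cdot|_\circ$ the norm of $L^2(\mathbb S^1)$, define
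\begin{gather*}
q(z)=|z_{\theta\theta}|_\circ^2-\tfrac52|z_\theta|_\circ^2+\tfrac9{16}|z|_\circ^2,\\
Q(t)=|z_{tt}|_\circ^2+2|z_{t\theta}|_\circ^2+\tfrac12|z_t|_\circ^2+q(z),\qquad Z(t)=\sum_{i+j\le2}|\partial_t^i\partial_\theta^jz|_\circ^2 .
\end{gather*}
If $z\in H^2(\mathbb S^1)$ has a double zero $\theta_0$, the antiperiodic extension of its restriction to $[\theta_0,\theta_0+2\pi]$ is locally in $H^2$. On that interval we can thus expand $z=\sum_{k\in\mathbb Z+1/2}c_ke^{ik\theta}$ and differentiate twice, which gives
\begin{equation}\label{half}
q(z)=2\pi\sum_{k\in\mathbb Z+1/2}\big(k^2-\tfrac14\big)\big(k^2-\tfrac94\big)|c_k|^2\ge0 .
\end{equation}
This applies to $z(t,\cdot)$ for almost every $t$. Together with $|z_\theta|_\circ^2\le|z|_\circ|z_{\theta\theta}|_\circ$, it yields
\begin{equation}\label{QZ}
Q\ge\tfrac12|z_t|_\circ^2\ge0,\qquad Z\le C(Q+|z|_\circ^2).
\end{equation}

\begin{lemma}\label{le:coer}
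There is $C_\eta$, depending only on $\eta$, such that for every $\eta$-wide scale $j\ge2$,
\[
\int_{t_j-2}^{t_j+2}Z\du t\le C_\eta\int_{t_j-2}^{t_j+2}Q\du t .
\]
\end{lemma}

\begin{proof}
Rescale so that $t_j=0$. If the claim fails, there are sets $K_n$ and functions $\psi_n,z_n$ with $\int_{-2}^2Z=1$ and $\int_{-2}^2Q\to0$. Along a subsequence, $z_n\to z$ weakly in $H^2((-2,2)\times\mathbb S^1)$ and strongly in $H^1$. By \eqref{QZ}, $z\ne0$ and $z$ is independent of $t$. By lower semicontinuity, $q(z)\le0$. Since $z\in H^2(\mathbb S^1)$, the function $\psi=e^{3t/2}z$ is of class $C^1$.

Let $y_n,y_n'\in K_n$ be the points given by wideness. We may assume that they converge to points $y,y'$ of $\{e^{-1}\le|\cdot|\le e\}$, whose directions are different. The component of $K_n$ through $y_n$ contains $0$, so it meets all circles about $y_n$ of radius less than $1/5$. By \eqref{circle},
\[
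\int_{B_{1/5}(y_n)}\frac{\psi_n^2+|\nabla\psi_n|^2}{|\cdot-y_n|^2}\le C .
\]
By Fatou's lemma the same holds for $\psi$ and $y$. As $|\cdot-y|^{-2}$ is not integrable at $y$, both $\psi$ and $\nabla\psi$ vanish at $y$, and likewise at $y'$. So $z$ has two distinct double zeros on $\mathbb S^1$.

Apply \eqref{half} at one of them. Only $k=\pm\frac12,\pm\frac32$ can occur, so $e^{3i\theta/2}z$ is a polynomial in $e^{i\theta}$ of degree at most three. It has two double roots, whence $z=0$. This is a contradiction.
\end{proof}

Given integers $0\le k<n$, let $W$ be the set of $\eta$-wide scales in $[k+2,n]$. Fix a smooth nonincreasing function $\Theta_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $0\le\delta\le1/4$ define
\[
\Theta(t)=\sum_{j\in W}\Theta_0(t-t_j),\qquad\mu(t)=\frac{1}{1+e^{t_n-t}},\qquad\omega=\mu e^{\delta\Theta},
\]
and let
\[
\hat\omega(y)=\frac{\omega(\log|y|)}{|y|}=\frac{e^{\delta\Theta(\log|y|)}}{|y|+r_n}.
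\]
The derivatives of $\Theta$ are bounded independently of $W$, we have $|\mu^{(i)}|\le C\mu$ for $i\le4$, and $\Theta(t)\le t_k-t$ for $t\le t_k$. Hence
\begin{equation}\label{weight}
|\nabla^i\hat\omega(y)|\le C(r_k/|y|)^\delta|y|^{-1-i}\qquad\text{in }U_k,\quad i=0,1,2 .
\end{equation}

\begin{lemma}\label{le:pos}
There is $\delta_\eta\in(0,1/4]$, depending only on $\eta$, such that for $0\le\delta\le\delta_\eta$ and every $\psi\in H^2$ that is compactly supported in $U_k$ and vanishes near $K$,
\begin{equation}\label{pos}
\int\Delta\psi\,\Delta(\hat\omega\psi)\du y\ge c\,e^{\delta\#W}r_n^{-1}\|\nabla^2\psi\|^2_{U_n\setminus U_{n+1}},
\end{equation}
where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
The function $z$ has compact support, and $\Delta(e^{bt}z)=e^{(b-2)t}((\partial_t+b)^2+\partial_\theta^2)z$. The left side of \eqref{pos} is therefore the pairing of $\omega z$ with
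\begin{align*}
\big((\partial_t-\tfrac12)^2+\partial_\theta^2\big)\big((\partial_t+\tfrac32)^2+\partial_\theta^2\big)z
={}&\big(\partial_t^4+2\partial_t^2\partial_\theta^2-\tfrac12\partial_t^2+\partial_\theta^4+\tfrac52\partial_\theta^2+\tfrac9{16}\big)z\\
&+\big(2\partial_t^3+2\partial_t\partial_\theta^2-\tfrac32\partial_t\big)z .
\end{align*}
Integrating by parts, first for smooth $z$ and then by density, we see that it equals $\int(\omega Q+\mathcal R[\omega])\du t$, where
\begin{align*}
\mathcal R[\omega]={}&(3\omega'-2\omega'')|z_t|_\circ^2+(\omega'-\omega'')|z_\theta|_\circ^2\\
&+\big(\tfrac34\omega'-\tfrac14\omega''-\omega'''+\tfrac12\omega''''\big)|z|_\circ^2 .
\end{align*}
The function $\mu$ satisfies
\begin{gather*}
\mu'=\mu(1-\mu),\qquad\mu''=\mu'(1-2\mu),\qquad\mu'''=\mu'(1-6\mu+6\mu^2),\\
\mu''''=\mu'(1-14\mu+36\mu^2-24\mu^3).
\end{gather*}
Hence, by Wirtinger's inequality,
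\[
\mathcal R[\mu]=\mu'(1+4\mu)|z_t|_\circ^2+\mu\mu'\big(2|z_\theta|_\circ^2-\tfrac12|z|_\circ^2\big)+12\mu(\mu')^2|z|_\circ^2\ge12\mu(\mu')^2|z|_\circ^2 .
\]
Let $I=\bigcup_{j\in W}(t_j-1,t_j+1)$. Since $|\omega^{(i)}-e^{\delta\Theta}\mu^{(i)}|\le C\delta\omega\chi_I$ for $i\le4$, we get
\[
\mathcal R[\omega]\ge12\omega(\mu')^2|z|_\circ^2-C\delta\omega Z\chi_I .
\]
Lemma \ref{le:coer}, the bound $|\omega'|\le C\omega$ and the bounded overlap of the intervals give $\int_I\omega Z\le CC_\eta\int\omega Q$. If $\delta_\eta$ is small, the left side of \eqref{pos} is thus at least
\[
\int\omega\big(\tfrac12Q+12(\mu')^2|z|_\circ^2\big)\du t .
\]
On $(t_n-1,t_n)$ the functions $\mu$ and $\mu'$ are bounded below, and $\Theta\ge\#W-1$. By \eqref{QZ}, the last integral is at least $ce^{\delta\#W}\int_{t_n-1}^{t_n}Z\du t$. Returning to the variable $y$ gives \eqref{pos}.
\end{proof}

For fixed $n$, the functions $|y|^i|\nabla^i\hat\omega|$, $i\le2$, are bounded in $U_k$. By \eqref{circle}, multiplication by $\hat\omega$ is then $H^2$-continuous on the functions of Lemma \ref{le:pos}. So \eqref{pos} extends to their $H^2$-limits $\psi$, and these satisfy $\nabla^\perp(\hat\omega\psi)\in V(K)$.

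\begin{lemma}\label{le:decay}
Let $\bv$ belong to $V(K)$ or to $\bg+V(K)$, and let $\blf_0\in L^2(D)^2$. Suppose that $\nu a(\bv,\bphi)=(\blf_0,\bphi)$ for all $\bphi\in V(K)$ supported in $U_k$. Then, for all $n\ge k$,
\[
\|\nabla\bv\|_{U_n}^2\le C\frac{r_n}{r_k}e^{-\delta_\eta(N_\eta(x,n)-N_\eta(x,k))}\,\mathcal E,\qquad\mathcal E:=\|\nabla\bv\|_{U_k}^2+r_k^2\|\blf_0\|_{U_k}^2,
\]
where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
We may assume that $n>k$. Let $\psi$ be the stream function of $\bv$. Take $\chi\in C_c^\infty(U_k)$ equal to $1$ on $B_{r_k/2}(0)$, with $|\nabla^i\chi|\le Cr_k^{-i}$, and put $\zeta=\hat\omega\chi\psi$. Testing with $\nabla^\perp\zeta$ gives $\nu\int\Delta\psi\Delta\zeta=(\blf_0,\nabla^\perp\zeta)$. The product $\Delta(\chi\psi-\psi)\Delta\zeta$ is supported in $\{r_k/2\le|y|\le r_k\}$. We apply \eqref{pos} to $\chi\psi$, and use \eqref{circle} and \eqref{weight}, to obtain
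\begin{equation}\label{twostep}
e^{\delta\#W}r_n^{-1}\|\nabla\bv\|_{U_n\setminus U_{n+1}}^2\le Cr_k^{-1}\|\nabla\bv\|_{U_k}^2+C\|\blf_0\|_{U_k}\big\|(r_k/|y|)^\delta\nabla\bv\big\|_{U_k}.
\end{equation}
With $\delta=0$, this gives $\|\nabla\bv\|^2_{U_n\setminus U_{n+1}}\le C(r_n/r_k)\mathcal E$ for every $n>k$. Summing, we get $\|(r_k/|y|)^{1/4}\nabla\bv\|_{U_k}^2\le C\mathcal E$. The right side of \eqref{twostep} is therefore at most $Cr_k^{-1}\mathcal E$ for $\delta=\delta_\eta$ as well. Since $\#W\ge N_\eta(x,n)-N_\eta(x,k)-1$, it remains to sum over the annuli contained in $U_n$.
\end{proof}

\subsection{Local modifications of the obstacle}

From now on we put
\[
\lambda_n=1\quad\text{in the curl case},\qquad\lambda_n=n\quad\text{otherwise}.
\]

\begin{proposition}\label{pr:sens}
Let $K,K'\subset\cB$ be compact sets that cross $U_0=B_R(x)$, with $x\in K$. If $K\setminus\overline U_n=K'\setminus\overline U_n$ for some $n\ge3$, then
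\[
|J(K')-J(K)|\le C\lambda_nr_ne^{-\delta_\eta N_\eta(x,n)} .
\]
Here $N_\eta$ refers to $K$, and $C$ depends only on $R$ and on the data of Section \ref{sec1}.
\end{proposition}

\begin{proof}
Let $\bu=\bu_K$, $\bu'=\bu_{K'}$, $\bw=\bu'-\bu$ and $b_k=(r_ke^{-\delta_\eta N_\eta(x,k)})^{1/2}$. Consecutive $b_k$ are comparable. Lemma \ref{le:decay} and $N_\eta(x,k)\le k$ give
\begin{equation}\label{ub}
r_k+\|\nabla\bu\|_{U_k}\le Cb_k\qquad(k\ge0).
\end{equation}
By \eqref{weak}, we also have
\begin{equation}\label{orth}
a(\bw,\bphi)=0\qquad\text{for all }\bphi\in V(K\cup K').
\end{equation}

Take $\chi\in C_c^\infty(U_{n-1})$ equal to $1$ near $\overline U_n$, with $|\nabla^i\chi|\le Cr_n^{-i}$. For $\bphi=\nabla^\perp\psi$ in $V(K)$ or $\bg+V(K)$, put $\bphi^\flat=\nabla^\perp(\chi\psi)$. Then $\bphi^\flat\in V(K)$ by \eqref{cut}, while $\bphi-\bphi^\flat$ belongs to $V(K\cup K')$ or $\bg+V(K\cup K')$, respectively. Using \eqref{circle} for $r_n<\rho<r_{n-1}$, we get
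\begin{equation}\label{flat}
\|\nabla\bphi^\flat\|_D+r_n^{-1}\|\bphi^\flat\|_D\le C\|\nabla\bphi\|_{U_{n-1}}.
\end{equation}
The same holds with $K'$ in place of $K$. We set $\bw^\flat=(\bu')^\flat-\bu^\flat$, so that $\bw-\bw^\flat\in V(K\cup K')$.

{\it Size of the disturbance.} By \eqref{orth} and the equation of $\bu'$,
\[
\|\nabla\bw\|_D^2=a(\bw,\bw^\flat)=\nu^{-1}(\blf,(\bu')^\flat)-a(\bu,(\bu')^\flat)-a(\bw,\bu^\flat).
\]
By \eqref{ub} and \eqref{flat}, the right side is at most $Cb_n(b_n+\|\nabla\bw\|_D)$. Therefore
\begin{equation}\label{wb}
\|\nabla\bw\|_D+\|\nabla\bw^\flat\|_D\le Cb_n .
\end{equation}

{\it Decay away from the disc.} Let $0\le k\le n-1$, and let $\bv\in V(K)$ solve
\[
a(\bv,\bphi)=\int_{D\setminus U_k}\nabla\bw:\nabla\bphi\du y\qquad\text{for all }\bphi\in V(K).
\]
Then $\|\nabla\bv\|_D\le\|\nabla\bw\|_{D\setminus U_k}$, and Lemma \ref{le:decay} with $\blf_0=0$ gives
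\[
\|\nabla\bv\|_{U_{n-1}}\le C(b_n/b_k)\|\nabla\bw\|_{D\setminus U_k}.
\]
We test the equation of $\bv$ with $\bw-\bw^\flat$, and apply \eqref{orth} to $\bv-\bv^\flat$:
\[
\|\nabla\bw\|_{D\setminus U_k}^2=a(\bv,\bw-\bw^\flat)=a(\bv^\flat,\bw)-a(\bv,\bw^\flat)\le Cb_n\|\nabla\bv\|_{U_{n-1}}.
\]
Consequently,
\begin{equation}\label{far}
\|\nabla\bw\|_{D\setminus U_k}\le Cb_n^2/b_k .
\end{equation}

{\it Summation over the scales.} By \eqref{growth},
\[
|J(K')-J(K)|\le L\|\nabla\bw\|_D^2+2L\int_D(1+|\nabla\bu|)|\nabla\bw|\du y .
\]
Split $D$ into $D\setminus U_0$, the annuli $U_{k-1}\setminus U_k$ with $1\le k\le n-1$, and $U_{n-1}$. By \eqref{ub}, \eqref{wb} and \eqref{far}, each of these $n+1$ sets contributes at most $Cb_n^2$. This proves the claim with $\lambda_n=n$.

{\it The curl case.} In view of \eqref{wb}, it suffices to bound $(\nabla\times\bu,\nabla\times\bw)$. Let $\psi$ be the stream function of $\bu$, let $\chi_0\in C_c^\infty(U_0)$ equal $1$ on $U_1$, and put $\bu_0=\nabla^\perp(\chi_0\psi)$. This field is divergence-free and compactly supported, and $\bu_0-\bu^\flat\in V(K\cup K')$. Hence
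\[
|(\nabla\times\bu_0,\nabla\times\bw)|=|a(\bu_0,\bw)|=|a(\bu^\flat,\bw)|\le Cb_n^2 .
\]
The remainder $\bu-\bu_0$ vanishes in $U_1$, so it contributes at most $Cb_n^2$ by \eqref{far} with $k=1$.
\end{proof}

\section{Regularity of optimal shapes}\label{sec4}

\subsection{Comparison with chords}

Let $\sigma$ minimize $\cJ$ over $\Oad$, and write $\Gamma,E,K$ for its sets. Two curves that meet can be concatenated without changing these sets or $P$. We thus assume that the curves of $\sigma$ are pairwise disjoint, and we parametrize the nonconstant ones by arc length. Let $\Gamma_*$ be the union of the nonconstant curves.

Choose $R$ as in Section \ref{sec3}, smaller than the distance between any two of the curves and than a quarter of the diameter of each nonconstant curve. Then $K$ crosses $B_R(x)$ for every $x\in\Gamma_*$. Indeed, this disc meets only one curve, which leaves the disc, and each point of $E\cap B_R(x)$ is joined to that curve by a segment in $K$. Wide scales will always refer to this $K$ and this $R$.

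For a nonconstant curve $\sigma_i$, define
\[
d_n(s)=2r_n-|\sigma_i(s+r_n)-\sigma_i(s-r_n)| .
\]

\begin{lemma}\label{le:chord}
There are $n_0\ge3$ and $C_1$, depending only on the data, on $R$, and on upper bounds for $P(\sigma)$ and $1/\alpha$, such that for $x=\sigma_i(s)$, $n\ge n_0$ and $0<\eta<\pi$,
\begin{equation}\label{chord}
d_n(s)\le C_1r_n\big(\alpha^{-1}\lambda_ne^{-\delta_\eta N_\eta(x,n)}+r_n\big).
\end{equation}
Moreover, if $d_n(s)\le r_n/2$, then $n$ is $\frac\pi2$-wide at $x$.
\end{lemma}

\begin{proof}
Replace the arc $\sigma_i|_{[s-r_n,s+r_n]}$ by its chord. As $\cB$ is convex, this gives a contour $\sigma'$, with $P(\sigma')=P(\sigma)-d_n(s)$. The arc and the chord lie in $\overline U_n$, so neither the curves nor the winding numbers change outside $\overline U_n$. In particular, $\big||E(\sigma')|-A\big|\le\pi r_n^2$. The set $K(\sigma')$ crosses $U_0$ for the same reason as $K$. For large $n$, minimality and Lemma \ref{le:vol} give
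\[
\alpha d_n(s)\le|J(K(\sigma'))-J(K)|+(1+\alpha)\Lambda\pi r_n^2,
\]
and \eqref{chord} follows from Proposition \ref{pr:sens}.

Suppose that $d_n(s)\le r_n/2$, and let $y_\pm=\sigma_i(s\pm r_n)$. Then $|y_\pm-x|\le r_n$ and $|y_+-y_-|\ge3r_n/2$. It follows that $|y_\pm-x|\ge r_n/2>r_{n+1}$ and that the angle at $x$ is obtuse.
\end{proof}

The next lemma says that the obstacle cannot look like the end of a segment from two points at the scale of their distance.

\begin{lemma}\label{le:two}
Let $x,y\in\Gamma_*$ and $j\ge1$, and suppose that $d=|x-y|$ lies in $[e^{-1/2}r_j,e^{1/2}r_j]$. If $j$ is not $\eta$-wide at $x$, then every $k$ with $10\eta d\le r_k\le d/3$ is $\frac\pi2$-wide at $y$.
\end{lemma}

\begin{proof}
The radii $d\pm r_k$ belong to $(r_{j+1},r_{j-1})$, and there are $y_\pm\in K$ with $|y_\pm-x|=d\pm r_k$. The angles between $y_\pm-x$ and $y-x$ are at most $\eta$. Therefore
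\[
\Big|y_\pm-\Big(y\pm r_k\frac{y-x}{d}\Big)\Big|\le\frac43\eta d<\frac{r_k}5 .
\]
So $|y_\pm-y|\in(r_{k+1},r_{k-1})$, and the angle at $y$ is at least $\pi-2\arcsin\frac15>\frac\pi2$.
\end{proof}

\subsection{The regularity theorem}

We can now prove the main result.

\begin{theorem}\label{th:main}
There is an absolute constant $\beta\in(0,1)$ with the following property. Let the assumptions of Section \ref{sec1} hold, let $\alpha>0$ and $M\ge1$, and let $\sigma$ be any minimizer of $\cJ$ over $\Oad$, parametrized as above. Then there is a compact set $\Sigma\subset\Gamma(\sigma)$ such that:
\begin{itemize}
\item[(i)] The curves are locally of class $C^{1,\beta}$ on the preimage of $\Gamma(\sigma)\setminus\Sigma$. Each point of $\Gamma(\sigma)\setminus\Sigma$ is visited either once, or exactly twice with opposite tangent vectors.
\item[(ii)] There is $C$ such that, for all small $\rho$, the set $\Sigma$ is covered by at most $\exp\big(C(\log\log\frac1\rho)^2\big)$ sets of diameter at most $\rho$. In particular, $\Sigma$ has box-counting dimension zero.
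\item[(iii)] In the curl case, $\Sigma$ is finite.
\item[(iv)] If $M=1$ and $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on the data of Section \ref{sec1}, then $\Sigma=\emptyset$ and $\sigma$ is a Jordan curve of class $C^{1,\beta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta_0=1/100$, $\delta=\delta_{\eta_0}$, $N=N_{\eta_0}$ and $\beta=\delta/4$. We call a scale {\it wide} if it is $\eta_0$-wide. Increase $n_0$ so that $n_0\ge2/\delta$ and $C_1r_{n_0}\le1/4$. Put $\varepsilon_*=1/(8C_1)$ and
\[
\varepsilon_n(x)=\alpha^{-1}\lambda_ne^{-\delta N(x,n)},\qquad
\Sigma_*=\{x\in\Gamma_*;\ \varepsilon_n(x)>\varepsilon_*\text{ for all }n\ge n_0\}.
\]
Since $N(\cdot,n)$ is lower semicontinuous and integer-valued, an inequality $\varepsilon_n\le\varepsilon_*$ at one point persists in a neighborhood. Hence $\Sigma_*$ is compact. Let $\Sigma$ be the union of $\Sigma_*$ and the finite set $\Gamma\setminus\Gamma_*$.

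{\it Proof of} (i). Suppose that $x=\sigma_i(s)$ and $\varepsilon_n(x)\le\varepsilon_*$ for some $n\ge n_0$. Then $\varepsilon_{n+1}(x)\le2\varepsilon_*$, so \eqref{chord} gives $d_{n+1}(s)\le r_{n+1}/2$. By Lemma \ref{le:chord}, the scale $n+1$ is wide at $x$, and therefore
\[
\varepsilon_{n+1}(x)\le(1+1/n)e^{-\delta}\varepsilon_n(x)\le e^{-\delta/2}\varepsilon_n(x).
\]
By induction, $\varepsilon_k(x)\le\varepsilon_*(r_k/r_n)^{2\beta}$ for all $k\ge n$. Let $\tau_k$ be the mean of $\dot\sigma_i$ over $(s-r_k,s+r_k)$. As $|\dot\sigma_i|=1$, we deduce from \eqref{chord} that
\begin{equation}\label{camp}
\frac1{2r_k}\int_{s-r_k}^{s+r_k}|\dot\sigma_i-\tau_k|^2=1-|\tau_k|^2\le\frac{d_k(s)}{r_k}\le\Big(\frac{r_k}{r_n}\Big)^{2\beta}\qquad(k\ge n).
\end{equation}
This holds with the same $n$ for all parameters near $s$. By Campanato's criterion, $\dot\sigma_i$ is of class $C^{0,\beta}$ near $s$.

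Next, let $\sigma_i(s)=\sigma_i(s')\notin\Sigma$, with $s<s'$ in one period. Reverse the loop $\sigma_i|_{[s,s']}$. The winding numbers change by even integers, so we obtain another minimizer with the same $\Gamma$, $K$ and $\Sigma$. It is thus of class $C^1$ at $s$, which means that $\dot\sigma_i(s')=-\dot\sigma_i(s)$. Three unit vectors cannot be pairwise opposite, so there is no third visit.

{\it Proof of} (ii). By the definition of $\Sigma_*$,
\begin{equation}\label{few}
N(x,n)\le C(1+\log\lambda_n)\qquad(x\in\Sigma_*,\ n\ge n_0).
\end{equation}
We sort the points by their sets of exceptional scales, as in the quantitative stratification of Cheeger, J. and Naber, A. \cite{CN}. Fix $n\ge n_0$. For $W\subset\{1,\dots,n\}$, let $\Sigma_W$ consist of the points of $\Sigma_*$ whose set of wide scales in $[1,n]$ is $W$. By \eqref{few}, at most $(n+1)^{C\log n}$ of the sets $\Sigma_W$ are nonempty, and for these $\#W\le C\log n$.

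Put $\rho_j=e^{1/2}r_j$, and split $\Sigma_W$ into a bounded number of pieces of diameter at most $\rho_1$. Suppose that the pieces have diameter at most $\rho_j$, where $j\le n-2$. If $W$ meets $\{j,j+1,j+2\}$, we divide each piece by a $4\times4$ grid into $16$ pieces of diameter at most $\sqrt2\rho_j/4<\rho_{j+1}$.

Otherwise the pieces already have diameter at most $\rho_{j+1}$. Indeed, let $x,y\in\Sigma_W$ be at distance $d\in[\rho_{j+1},\rho_j]$. The interval $[d/10,d/3]$ contains some $r_k$, and necessarily $k\in\{j+1,j+2\}$. As $j\notin W$, Lemma \ref{le:two} gives $k\in W$, a contradiction.

A subdivision is thus needed at most $3\#W$ times. Hence $\Sigma_*$ is covered by
\[
C(n+1)^{C\log n}16^{3C\log n}\le\exp(C'\log^2n)
\]
sets of diameter at most $\rho_{n-1}$, which proves (ii).

{\it Proof of} (iii). Now $\lambda_n=1$, so by \eqref{few} each point of $\Sigma_*$ has at most $N_*$ wide scales, for some $N_*$. Choose $\eta$ so small that every interval $[10\eta d,d/3]$ with $0<d\le R$ contains more than $N_*$ of the radii $r_k$.

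Let $x=\sigma_i(s)\in\Sigma_*$. Only finitely many scales are $\eta$-wide at $x$. Otherwise \eqref{chord}, with this $\eta$, would give $d_n(s)/r_n\to0$, and all large scales would be wide at $x$. By Lemma \ref{le:two}, every $y\in\Gamma_*\setminus\{x\}$ close enough to $x$ has more than $N_*$ wide scales, so $y\notin\Sigma_*$. The compact set $\Sigma_*$ is therefore discrete, hence finite.

{\it Proof of} (iv). Let $M=1$ and $\alpha\ge1$. Since $J$ is bounded,
\begin{equation}\label{almost}
P(\sigma)\le P(\sigma')+C/\alpha\qquad\text{for all }\sigma'\in\Oad .
\end{equation}
As $E$ lies in the convex hull of $\Gamma$, the diameter of $\Gamma$ is at least $\sqrt{A/\pi}$. So $R$, $C_1$ and $n_0$ can be chosen independently of $\alpha$ and $\sigma$. If also $\alpha\ge n_0/\varepsilon_*$, then $\varepsilon_{n_0}\le\varepsilon_*$ on all of $\Gamma$. Thus $\Sigma=\emptyset$, and \eqref{camp} bounds $\sigma$ in $C^{1,\beta}$ uniformly.

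Suppose that there are non-injective minimizers $\sigma^k$ for weights $\alpha_k\to\infty$. Parametrized with constant speed, they converge in $C^1$, along a subsequence, to a regular curve $\sigma^\infty\in\Oad$. By \eqref{almost}, it minimizes $P$ over $\Oad$. Its convex hull $H\subset\cB$ has area at least $A$ and, by Crofton's formula, perimeter at most $P(\sigma^\infty)$. If $|H|>A$, a smaller homothetic copy of $H$ would contradict minimality. Hence $|H|=A$, and $P(\sigma^\infty)$ equals the perimeter of $H$.

It follows that $E(\sigma^\infty)=H$ up to a null set. This forces $\partial H\subset\Gamma(\sigma^\infty)$, because the winding number vanishes near any point of $\partial H$ that is not on the curve. By the equality of lengths, $\sigma^\infty$ takes its values in $\partial H$. Being locally injective, it is a covering of $\partial H$, and by the equality of lengths it has one sheet. So $\sigma^\infty$ is an embedding. Embeddings form an open set in $C^1$, which contradicts the choice of $\sigma^k$.
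\end{proof}

\subsection{The necessary condition}

Let $\Gamma_{\rm reg}$ be the set of points of $\Gamma\setminus\Sigma$ that are visited once. It is relatively open in $\Gamma$. Locally it is a $C^{1,\beta}$ graph across which the winding number jumps by one, so that $E$ lies on one side and $\Omega=D\setminus K$ on the other. Let $\bn$ be the unit normal pointing out of $\Omega$, let $\bu=\bu_K$, and define the adjoint state $\bv\in V(K)$ by
\begin{equation}\label{adjoint}
\nu a(\bv,\bphi)=(F'(\nabla\bu),\nabla\bphi)\qquad\text{for all }\bphi\in V(K).
\end{equation}

We use the boundary Schauder estimate for the Stokes system \cite{GM} (see also \cite{CD}). Consider a weak solution in $H^1\times L^2$ on one side of a $C^{1,\beta}$ arc, with zero velocity on the arc and with force $\blf_0+\dive G_0$, where $\blf_0\in L^\infty$ and $G_0\in C^{0,\beta}$. Then the velocity gradient and the pressure are locally of class $C^{0,\beta}$, up to the arc.

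\begin{theorem}\label{th:nec}
In the setting of Theorem \ref{th:main}, assume also that $\blf\in L^\infty(D)^2$ and $F\in C^2$. Then $\Gamma_{\rm reg}$ is locally of class $C^{1,1}$, and $\Gamma_{\rm reg}\cap\operatorname{int}\cB$ is locally of class $C^{2,\beta}$. There is a constant $\lambda$ such that the curvature $\kappa=\dive_\Gamma\bn$ satisfies
\begin{equation}\label{EL}
\alpha\kappa+G=\lambda\quad\text{on }\Gamma_{\rm reg}\cap\operatorname{int}\cB,
\end{equation}
where $G=F(\nabla\bu)-F'(\nabla\bu):\nabla\bu+\nu\,\partial_{\bn}\bu\cdot\partial_{\bn}\bv$. In particular, if $M=1$ and $\alpha\ge\alpha_0$, every minimizer is a $C^{1,1}$ Jordan curve.
\end{theorem}

\begin{proof}
{\it The shape derivative.} Let $\bX\in C_c^\infty(D_0)^2$. By \eqref{growth}, composition with $F'$ is continuous on $L^2$. Using \eqref{lip} and \eqref{adjoint}, we get
\[
j_t(\bu^t)-j_t(\bu)=\nu a(\bu^t-\bu,\bv)+o(t)=\nu(a_0-a_t)(\bu,\bv)+(l_t-l_0)(\bv)+o(t).
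\]
Hence $t\mapsto J(T_tK)$ has at $t=0$ the derivative
\[
dJ(\bX)=\frac{\mathrm d}{\mathrm dt}\big[j_t(\bu)-\nu a_t(\bu,\bv)+l_t(\bv)\big]_{t=0}.
\]
Put $\mathring\bu=(\nabla\bX)\bu-(\dive\bX)\bu$, and define $\mathring\bv$ likewise. With $F$ and $F'$ evaluated at $\nabla\bu$, formula \eqref{piola} gives
\begin{align*}
dJ(\bX)=\int_\Omega\Big[&(F-\nu\nabla\bu:\nabla\bv)\dive\bX+(F'-\nu\nabla\bv):(\nabla\mathring\bu-\nabla\bu\nabla\bX)\\
&-\nu\nabla\bu:(\nabla\mathring\bv-\nabla\bv\nabla\bX)+\blf\cdot(\mathring\bv-(\nabla\bv)\bX)\Big]\du x .
\end{align*}

Now let $\bX$ be supported in a small coordinate box in which $\Gamma$ is a graph contained in $\Gamma_{\rm reg}$, and let $O$ be the part of $\Omega$ in this box. By de Rham's theorem, $\bu$ and $\bv$ have pressures $p,\varpi\in L^2(O)$. The Schauder estimate, applied first to $\bu$ and then to $\bv$, shows that $\nabla\bu,p,\nabla\bv,\varpi$ are locally $C^{0,\beta}$ up to the graph. The fields $\mathring\bu$ and $\mathring\bv$ belong to $H_0^1(O)^2$, and their divergences are $\operatorname{tr}(\nabla\bu\nabla\bX)$ and $\operatorname{tr}(\nabla\bv\nabla\bX)$. Testing the adjoint and the state equations with them, we obtain
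\[
dJ(\bX)=\int_O\big[S:\nabla\bX-\blf\cdot(\nabla\bv)\bX\big]\du x,
\]
where
\[
S=(F-\nu\nabla\bu:\nabla\bv)I+\nabla\bu^\top(\nu\nabla\bv-F'-\varpi I)+\nabla\bv^\top(\nu\nabla\bu-pI).
\]
Fields supported in $O$ do not move $K$, so $\dive S=-\nabla\bv^\top\blf$ in $O$. On the graph, $\nabla\bu=\partial_{\bn}\bu\otimes\bn$ and $\partial_{\bn}\bu\cdot\bn=0$, and the same is true for $\bv$. Thus $S\bn=G\bn$, and the divergence theorem yields
\[
dJ(\bX)=\int_{\Gamma_{\rm reg}}G\,\bX\cdot\bn\du s,\qquad G\in C^{0,\beta}_{\rm loc}(\Gamma_{\rm reg}).
\]

{\it The free part.} Let $\bX$ be a finite sum of such fields, supported in $\operatorname{int}\cB$. If $\int_{\Gamma_{\rm reg}}\bX\cdot\bn\du s=0$, then $|T_tE|=A+O(t^2)$. Lemma \ref{le:vol} gives $\cJ(\sigma)\le\cJ(T_t\sigma)+Ct^2$, so the derivative of $\cJ$ in the direction $\bX$ vanishes. By linearity, this derivative equals $\lambda\int_{\Gamma_{\rm reg}}\bX\cdot\bn\du s$ for all such sums, with a single constant $\lambda$. This is the weak form of \eqref{EL}. For a local graph $x_2=\phi(x_1)$, it says that $\Phi=\phi'/\sqrt{1+\phi'^2}$ has the derivative $\pm(G-\lambda)/\alpha\in C^{0,\beta}$. Hence $\phi\in C^{2,\beta}$.

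{\it Contact with $\partial\cB$.} At a point of $\Gamma_{\rm reg}\cap\partial\cB$, the tangent to $\Gamma$ is the only supporting line of $\cB$. In suitable local coordinates, $\cB=\{x_2\ge b(x_1)\}$ with $b$ convex, and $\Gamma$ is the graph of a function $\phi\ge b$. The variations $\phi+t\xi$, with $\xi\ge0$ a test function and $t\ge0$ small, remain in $\cB$. Lemma \ref{le:vol} and the local boundedness of $G$ give $\int\Phi\xi'\ge-C\int\xi$, that is, $\Phi'\le C$ as a distribution.

On $\{\phi>b\}$ we have $|\Phi'|\le C$ by \eqref{EL}. On $\{\phi=b\}$ we have $\phi'=b'$, so the restriction of $\Phi$ to this set is nondecreasing. Splitting an interval $[x_1,x_1']$ at its first and last contact points, if there are any, we get $\Phi(x_1')-\Phi(x_1)\ge-C(x_1'-x_1)$. Therefore $\Phi$ is Lipschitz and $\phi\in C^{1,1}$.

The last assertion follows from Theorem \ref{th:main}(iv), since then $\Gamma_{\rm reg}=\Gamma$.
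\end{proof}

\begin{remark}
On $\Gamma_{\rm reg}$ we have $\det\nabla\bu=0$ and $|\nabla\times\bu|=|\partial_{\bn}\bu|$. For the vortex functional \eqref{vortex}, condition \eqref{EL} therefore reads
\[
\alpha\kappa+\frac{\gamma_1}2|\partial_{\bn}\bu|^2+\nu\,\partial_{\bn}\bu\cdot\partial_{\bn}\bv=\lambda,
\]
and the {\it det-grad} term enters only through the adjoint state.
\end{remark}

\section{Conclusion}

We have shown that the vortex maximization problem is well-posed without the cone property, provided that the obstacle is enclosed by a bounded number of curves in a compact convex part of the channel. The regularity of the optimal shapes then follows from minimality. It holds outside a set of dimension zero for every perimeter weight, and everywhere for a single curve and a large weight.

Some questions remain. We do not know whether $\Sigma$ is finite when $\gamma_2>0$; the only obstruction in our proof is the factor $\lambda_n=n$ in Proposition \ref{pr:sens}. We have also not decided whether tips or doubled arcs actually occur for small $\alpha$. Finally, the duality argument behind \eqref{far} uses the linearity of the state equation, and the Navier--Stokes case is not covered here.

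\end{document}
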